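# Federated Reinforcement Learning: Horizon vs Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much communication is needed to solve a discounted Markov decision process whose transition data are split among several nodes. Let $n$ be the number of state-action pairs and $H$ the effective horizon. We prove that every protocol with $R$ rounds and $B$ bits satisfies $R(B+n)=\tilde\Omega(nH)$, once $n$ is at least quasi-polynomial in $H$. This holds already for two nodes, with no restriction on local computation or on the content of messages. A variance-reduced protocol matches the bound for $R$ up to $\sqrt H$. Hence, if each node may exchange $\tilde O(n)$ bits per round, the optimal number of rounds is $\tilde\Theta(\sqrt H)$. As a further consequence, $\tilde\Theta(nH)$ bits of memory are necessary and sufficient for solving the problem in polylogarithmically many passes over the data.

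## 1 Introduction

Many tasks in reinforcement learning come down to solving the Bellman equation

$$J^*(s)=\min_a\{c(s,a)+\gamma P_{s,a}J^*\}.\tag{1}$$

The underlying Markov decision process (MDP) has $S$ states and $A$ actions, and we write $n=SA$. The costs are $c\in[0,1]^n$, the transition matrix is $P\in\mathbb R^{n\times S}$, and the discount factor is $\gamma=1-1/H$. A deterministic policy is *$\epsilon$-optimal* if its expected discounted cost from each state $s$ is at most $J^*(s)+\epsilon$.

### 1.1 Problem Formulation

The costs and the discount factor are public. The matrix $P$ is the empirical kernel of $N$ observed transitions $(s,a,s')$, which cover every pair $(s,a)$. The transitions are divided arbitrarily among the nodes, so different nodes may have visited different parts of the environment.

In one *round*, a server sends a message to each node and receives a reply. Computation is free, and randomness may be shared. At the end, the server must output an $\epsilon$-optimal policy. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $n,N,H,1/\epsilon$ and the inverse failure probability.

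The natural budget is $\tilde O(n)$ bits per node and round, the size of one Q-function. This is enough for one *backup* $v\mapsto Pv$, so value iteration takes $\tilde O(H)$ rounds. We ask how many rounds the best protocol takes.

### 1.2 Brief Literature Review

**Lower bounds.** Goyal and Grand-Clément [6] and Lee and Ryu [12] prove lower bounds for methods that obey a span condition. Salgia and Chi [15] show that local Q-learning with intermittent averaging needs $\tilde\Omega(H)$ rounds to benefit from collaboration. All these results restrict the algorithm. For convex optimization, Arjevani and Shamir [2] asked whether such restrictions can be removed. For (1), we know of no published lower bound for unrestricted protocols that grows with $H$.

The difficulty is that the usual hard MDPs are sparse. If $P$ has $\tilde O(n)$ nonzero entries, the nodes can send all of it in one round.

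**Upper bounds.** Federated Q-learning with heterogeneous coverage is analyzed in [18]. Variance reduction combines occasional exact passes with cheap stochastic steps [10, 11], and was brought to MDPs in [16]. Jin, Karmarkar, Sidford and Wang [8, 9] solve (1) with $\tilde O(H/h)$ backups and $\tilde O(h^2)$ samples per pair. In our setting this gives $\tilde O(H^{2/3})$ rounds.

**Related techniques.** Our lower bound uses pointer chasing [13], here through a swap-or-not shuffle [7]. Assadi, Chen and Khanna [3] encode pointer chasing in graph problems to obtain polynomial pass lower bounds. Viewing an MDP as a public-coin proof with a small-space verifier goes back to [14]; see also [5]. The only substantial external result we use is the lifting theorem of [4].

### 1.3 Contributions

1. **An unconditional lower bound.** Our main result is $R(B+n)=\tilde\Omega(nH)$ for all randomized protocols.
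2. **Dense hard instances.** We construct MDPs that chain many look-ups in tables about $k$ times larger than the number of states spent on them. Each look-up takes $\tilde O(k)$ time steps, and errors do not build up along the chain.
3. **A matching protocol.** The lower bound is attained up to logarithmic factors.
4. **Memory vs passes.** A learner with $\tilde O(n)$ bits of memory needs $\tilde\Omega(\sqrt H)$ passes over a fixed data set.

| Result | Rounds | Algorithms |
|---|---|---|
| Upper bound | $\tilde O(H)$ | value iteration |
| Upper bound, from [9] | $\tilde O(H^{2/3})$ | variance reduction |
| Lower bound [15] | $\tilde\Omega(H)$ | local Q-learning only |
| **Upper bound, this work** | $\tilde O(\sqrt H)$ | Algorithm 2 |
| **Lower bound, this work** | $\tilde\Omega(\sqrt H)$ | **all protocols** |

*Table 1: Rounds of communication with $\tilde O(n)$ bits per node and round.*

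### 1.4 Outline

Section 2 states the results. Section 3 constructs the hard MDPs, and Section 4 proves the lower bound. Sections 5 and 6 describe and analyze the protocol. Section 7 lists open questions.

## 2 Main Results

**Theorem 1 (Lower bound).** There is an absolute constant $C$ with the following property. Let $H\ge C$, $S\ge 2^{C\log^4H}$, $A=2$ and $\epsilon\le H/(C\log^2H)$. Suppose that a protocol for two nodes uses at most $R\ge1$ rounds and $B$ bits. Suppose that it returns an $\epsilon$-optimal policy with probability at least $2/3$ on every instance with $N\le S^2$. Then

$$R\,(B+S)\ \ge\ \frac{SH}{C\log^6S}.\tag{2}$$

This holds even if each state-action pair is observed by only one node.

**Theorem 2 (Upper bound).** Let $h\le H$ be a power of two, $\epsilon\in(0,1]$ and $\zeta\in(0,1)$. For any number of nodes, Algorithm 2 returns an $\epsilon$-optimal policy with probability at least $1-\zeta$. It uses one round with $\tilde O(nh)$ bits per node, followed by $\tilde O(H/h)$ rounds with $\tilde O(n)$ bits per node.

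**Corollary 3 (Rounds).** Suppose each node may exchange $Wn$ bits per round, where $W\ge1$. Then $\tilde O(1+\sqrt{H/W})$ rounds suffice. In the setting of Theorem 1, $\Omega(\sqrt{H/W}/\log^3S)$ rounds are necessary.

*Proof.* For the upper bound, take $h$ within a factor of two of $\min\{H,\sqrt{HW}\}$ and spread long messages over several rounds. For the lower bound, substitute $B\le4RWS$ into (2). ∎

**Corollary 4 (Passes).** Consider an algorithm that makes $R$ passes over the transitions in a given order. It keeps $V\ge S$ bits between consecutive transitions and computes its output from the final memory. In the setting of Theorem 1, it must satisfy $R^2V=\Omega(SH/\log^6S)$. Conversely, $R=\tilde O(1)$ and $V=\tilde O(nH)$ suffice.

*Proof.* List the data of the first node before those of the second. One pass can then be simulated with two rounds and $4V$ bits, and (2) applies. For the converse, run Algorithm 2 with $h>H/2$ and store all its messages and random shifts. Its samples are collected in one pass by reservoir sampling, and each backup takes one pass. ∎

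We add three comments.

1. **Tightness.** For $S=2^{\Theta(\log^4H)}$, $N\le S^2$ and $\epsilon=1$, the bounds of Corollary 3 differ by a factor polylogarithmic in $H$.
2. **Linear measurements.** Each node can compute its share of any linear measurement of $P$. So the $\tilde\Omega(\sqrt H)$ bound covers every method that takes $\tilde O(n)$ such measurements per iteration, each to polylogarithmically many bits. This includes methods that use both $Pv$ and $P^\top\mu$.
3. **Statistical accuracy.** With a generative model, solving the pooled empirical MDP is minimax optimal [1]. Theorem 2 therefore shows that the barrier of [15] does not extend to general protocols.

## 3 The Hard Instances

In Sections 3 and 4 we set

$$\ell=\lceil\log_2H\rceil,\qquad \delta=\frac1{16\ell^2},\qquad k=2^\kappa\quad\text{with }1\le\kappa\le\ell .$$

A choice among $2^i$ options is always implemented by a binary tree of depth $i$. Thus two actions per state are enough.

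### 3.1 Table Programs

Let $Y=\mathbb F_2^{2\kappa}$, and let $Z$ be a finite vector space over $\mathbb F_2$. For $y\in Y$ we write $y[i]$ for its $i$-th bit and $y=(y_1,y_2)\in[k]^2$ for its two halves.

A *configuration* is a tuple $(r,z,x,y)\in\mathbb F_2^2\times Z\times Y\times Y$. A *table program* of length $L$ starts from the zero configuration. Its $j$-th step is

$$(r,z,x,y)\ \mapsto\ \big(\bar r,\ \rho_j(z,\bar y),\ x\big),\qquad\text{where }(\bar r,\bar y)=T_j(r,z,x,y).\tag{3}$$

The *table* $T_j$ is an arbitrary function with values in $\mathbb F_2^2\times Y$. The *wiring* $\rho_j$ is an invertible linear map of $Z\times Y$. It supplies the new pair $(z,x)$, and the old $x$ becomes the new $y$.

A *fault* replaces the output of one table by an arbitrary value. The *rank* of a configuration at time $j$ is the least number of faults in a run that reaches it after $j$ steps. Put

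$$t=\lceil\delta^{-1}\ln(2L/\delta)\rceil,$$

and call a configuration *active* if its rank is at most $t$. The program is *separated* if, at every time, any two active configurations with the same $z$ also have the same $(x,y)$.

**Lemma 5 (Separation).** Let the wirings be independent and uniformly random. Suppose that $T_j$ depends on them only through $\rho_1,\dots,\rho_{j-1}$. Then the program is separated with probability at least $1-L(5k^2L)^{2t}/|Z|$.

*Proof.* There are at most $\sum_{i\le t}\binom Li(4k^2)^i\le(5k^2L)^t$ runs with at most $t$ faults. The pairs $(z,\bar y)$ that occur at step $j$ of these runs are determined before $\rho_j$ is drawn.

The map $\rho_j$ sends the difference of two distinct pairs to a uniform nonzero vector. Its $Z$-part vanishes with probability at most $1/|Z|$. So with the stated probability, distinct pairs receive distinct new values of $z$ at every step.

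On this event we use induction on time. Two active configurations with the same $z$ at time $j$ come from the same pair $(z,\bar y)$, so they share the new $x$. Their predecessors are active and share the old $z$. They therefore share the old $x$, which is the new $y$. ∎

### 3.2 A Look-up Gadget

Given a set $E\subseteq[k]^2$, we build a gadget with $O(k\ell)$ states that tests membership in $E$. It has exits $\mathrm{row}(g)$ and $\mathrm{col}(f)$ for $g,f\in[k]$, and an exit *fail*.

The gadget keeps a counter $\nu\in\{1,\dots,2\ell\}$, initially $1$. In a *trial*, the agent chooses $g\in[k]$, and one of the following happens.

- **Offer.** For each $f$ with $(g,f)\in E$, the process moves to the state $(\nu,f)$ with probability $1/(2k)$. There the agent either leaves through $\mathrm{col}(f)$ or starts another trial with the same counter.
- **Tick.** This has probability $1/(2k)$. Given a tick, the process leaves through $\mathrm{row}(g)$ with probability $1/(4\ell)$. Otherwise the counter increases by one, and the process fails if the counter exceeds $2\ell$.
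- With the remaining probability, another trial starts with the same counter.

The offer states do not record $g$. This is what keeps the number of states far below $k^2$.

**Lemma 6 (Look-up).** Fix $(g^*,f^*)$, and call the exits $\mathrm{row}(g^*)$ and $\mathrm{col}(f^*)$ *good*.

(a) If $(g^*,f^*)\in E$, some policy takes a good exit with probability at least $1-4^{-\ell}$, and fails otherwise. It uses at most $2k$ trials in expectation.

(b) If $(g^*,f^*)\notin E$, every policy takes a good exit with probability at most $1-1/(8\ell)$.

*Proof.* (a) Always choose $g^*$, and accept only $f^*$. In each trial, an offer of $f^*$ and a tick both have probability $1/(2k)$. Failure requires $2\ell$ ticks before the first such offer.

(b) Put $\alpha=1/(4\ell)$ and $\lambda_\nu=\alpha(1-\alpha)^{2\ell+1-\nu}$. Define a potential equal to $1$ at the good exits and at the states $(\nu,f^*)$. Let it equal $1-\lambda_\nu$ at all other states with counter $\nu$, and $0$ at the other exits.

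In a trial with $g=g^*$, the value $f^*$ cannot be offered. After a tick, the expected potential is at most $1-(1-\alpha)\lambda_{\nu+1}=1-\lambda_\nu$.

In a trial with $g\ne g^*$, the expected change of the potential is at most

$$\frac{\lambda_\nu}{2k}+\frac{(1-\alpha)(1-\lambda_{\nu+1})-(1-\lambda_\nu)}{2k}=\frac{\lambda_\nu-\alpha}{2k}\le0 .$$

No action at an offer state increases the potential. It is therefore a nonnegative supermartingale. Its initial value is $1-\lambda_1\le1-\alpha/2$. ∎

### 3.3 From Programs to MDPs

A *claim* at level $j\in\{0,\dots,L\}$ is a tuple $(j,r,z,x,e,w)$ with $e\in\{1,2\}$ and $w\in[k]$. It is *satisfied* by the configurations $(r,z,x,y)$ with $y_e=w$. It is *true* if the fault-free configuration at time $j$ satisfies it. Each level has exactly two true claims, and together they determine that configuration.

Every claim is a state of the MDP. The two true claims at level $0$ are the *goal*: they are absorbing and have cost $0$. All other states have cost $1$. The false claims at level $0$ and the state *fail* are also absorbing.

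Consider a claim $(j,\bar r,z^+,x^+,e,w)$ with $j\ge1$, and let $(z,\bar y)=\rho_j^{-1}(z^+,x^+)$. From this state the process moves as follows.

1. The agent chooses $r\in\mathbb F_2^2$. Then $i\in[2\kappa]$ is drawn uniformly. The next state is $(j,r,z,e,w,\bar r,i,o)$, where $o=\bar y[i]$. The other bits of $\bar y$ are forgotten.
2. The agent chooses $x\in Y$ with $x_e=w$, and enters the gadget indexed by $(j,r,z,x,\bar r,i,o)$.
3. This gadget uses the set
$$E=\{y:\ T_j(r,z,x,y)=(\bar r,y')\text{ for some }y'\text{ with }y'[i]=o\}.$$
Its exits $\mathrm{row}(g)$ and $\mathrm{col}(f)$ are the claims $(j-1,r,z,x,1,g)$ and $(j-1,r,z,x,2,f)$.

Finally, each claim at level $L$ has an *entry state* with two actions. The action *go* moves to the claim. The action *stop* moves to the goal with probability $1-3\delta/8$, and to *fail* otherwise.

Each level has $O(|Z|k^3)$ claims, $O(|Z|k^2\kappa)$ states for item 2, and $O(|Z|k^2\kappa)$ gadgets. The number of states is therefore at most

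$$C_1L|Z|k^3\ell^2\tag{4}$$

for an absolute constant $C_1$. By comparison, each table has $4|Z|k^4$ entries.

Every row of $P$ is determined by the wirings and at most one table. Its entries have a common denominator of size $O(k\ell^2)$, so it is the empirical distribution of that many transitions.

**Lemma 7 (Simulation).** Suppose that the program is separated, $48Lk\ell\le\delta H$ and $\epsilon\le\delta H/16$. Then every $\epsilon$-optimal policy chooses *go* exactly at the entry states of the two true claims.

*Proof.* The cost of a policy is $H(1-\mathbb E\gamma^\tau)$, where $\tau$ is the hitting time of the goal. Call $\mathbb E\gamma^\tau$ the *gain*. The gain of *stop* lies in $[1-3\delta/8-1/H,\ 1-3\delta/8]$.

**STEP 1 (true claims).** Let the agent choose $r$ and $x$ from the fault-free configuration, and use Lemma 6(a) in each gadget. Unless it fails, it moves from true claims to true claims. One level takes at most $3+\kappa+2k(\kappa+1)\le6k\ell$ steps in expectation, counting the entry step. Since $\gamma^u\ge1-u/H$, the gain of *go* at a true claim is at least

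$$1-L4^{-\ell}-6Lk\ell/H\ \ge\ 1-\delta/4 .$$

**STEP 2 (false claims).** Let $\mathrm{val}(\chi)$ be the largest probability of ever reaching the goal from a claim $\chi$. Let $\mathrm{rk}(\chi)$ be the least rank of an active configuration that satisfies $\chi$, or $\infty$ if there is none. We prove by induction on the level $j$ of $\chi$ that

$$\mathrm{val}(\chi)\le j(1-\delta)^t+(1-\delta)^{\mathrm{rk}(\chi)}.\tag{5}$$

This is clear for $j=0$. For $j\ge1$, put $\phi=(j-1)(1-\delta)^t$ and fix the agent's choice of $r$. By separation, at most one active configuration at time $j-1$ has these values of $r$ and $z$.

Suppose there is none, or that its $x$ has $x_e\neq w$. Then every claim that can be reached next has value at most $\phi$, and we are done.

Otherwise, let this configuration be $(r,z,x,y)$, of rank $d\le t$. Among the claims that can be reached next, the two that it satisfies have value at most $\phi+(1-\delta)^d$. All the others have value at most $\phi$. Note that the configuration $(\bar r,\rho_j(z,\bar y),x)$ satisfies $\chi$. There are two cases.

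- If $T_j(r,z,x,y)=(\bar r,\bar y)$, then $\mathrm{rk}(\chi)\le d$, and (5) follows.
- If not, then $y\notin E$ with probability at least $1/(2\kappa)$ over $i$. By Lemma 6(b), the two better claims are reached with probability at most $1-1/(16\kappa\ell)\le1-\delta$. The value is thus at most $\phi+(1-\delta)^{d+1}$. For $d<t$, one more fault shows that $\mathrm{rk}(\chi)\le d+1$. For $d=t$, the value is at most $j(1-\delta)^t$.

This proves (5). A false claim has rank at least $1$, and $L(1-\delta)^t\le\delta/2$. Hence the gain of *go* at a false claim is at most $1-\delta/2$.

**STEP 3.** A wrong action at an entry state therefore costs at least $\delta H/8-1$ more than the optimum. This exceeds $\delta H/16$, because $\delta H\ge96$. ∎

## 4 Complexity Analysis: Lower Bound

### 4.1 Pointer Chasing with Parallel Queries

Write $r=(r_1,r_2)$, and call $p=(z,x,y)$ the *pointer*. Let $\Omega$ be the vector space of pairs $(r_1,p)$, and let $M=|\Omega|=2|Z|k^4$.

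*Stage* $s$ has a hidden bit $\omega_s(p)$ for each pointer, and a public invertible linear map $\Phi_s$ of $\Omega$. It applies the bijection

$$(r_1,p)\mapsto\Phi_s\big(r_1+\omega_s(p),\,p\big).\tag{6}$$

A *segment* consists of $\Gamma$ consecutive stages. The end point of a path through a segment is a linear function of its starting point and the $\Gamma$ bits that it reads. The segment is *mixing* if, from any starting point, each end point arises from exactly $2^\Gamma/M$ patterns of these bits.

A *parallel decision tree* queries a set of hidden bits in each round, chosen on the basis of earlier answers.

**Lemma 8 (Parallel queries).** Consider $2D$ mixing segments with independent uniform hidden bits, and let $M\ge100$. A parallel decision tree with $D$ rounds and $Q\le MD/400$ queries in total finds the end of the path from $0$ with probability less than $1/2$.

*Proof.* We may assume that the tree is deterministic. Let $X_0=0$, and let $X_i$ be the point reached after segment $i$. Let $\mathcal H_\tau$ be the history after round $\tau$. Given $\mathcal H_\tau$, the unqueried bits are independent and uniform. In particular, the segments remain independent.

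Say that $\xi\in\Omega$ is *flagged* at level $i$ from the first round $\tau\ge0$ in which $\mathbb P(X_i=\xi\mid\mathcal H_\tau)>20/M$. For $i\ge1$, this conditional probability is a nonnegative martingale that starts at $1/M$. By the maximal inequality, at most $M/20$ points are ever flagged at level $i$, in expectation.

Let $\sigma_i$ be the first round by which $X_0,\dots,X_i$ are all flagged at their levels, or $\infty$ if there is none. Then $0=\sigma_0\le\sigma_1\le\cdots$.

**STEP 1.** We claim that

$$\mathbb P(X_i=\xi,\ \sigma_i>\tau\mid\mathcal H_\tau)\le 20/M.\tag{7}$$

This is immediate if $i=0$, or if $\xi$ is not yet flagged. Otherwise the event says that $\sigma_{i-1}>\tau$ and that $X_{i-1}$ is the preimage of $\xi$ under segment $i$. That preimage is conditionally independent of the earlier segments. So (7) follows by induction on $i$.

**STEP 2.** Call $i$ a *tie* if $\sigma_i=\sigma_{i-1}\le D$. We count two kinds of ties.

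In the first kind, some bit on the true path through segment $i$ is queried in a round $\tau\le\sigma_{i-1}$. Fix a query made in round $\tau$, and condition on $\mathcal H_{\tau-1}$ and on all bits of segment $i$. Exactly two starting points have paths that read the queried bit. By (7), the probability that $X_{i-1}$ is one of them and $\sigma_{i-1}>\tau-1$ is at most $40/M$. So there are at most $40Q/M\le D/10$ such ties in expectation.

In the second kind, at round $\sigma_{i-1}$ the path through segment $i$ avoids all queried bits and ends at a flagged point. Condition on the history at that round and on the earlier segments. Each bit pattern whose path avoids the queried bits has probability $2^{-\Gamma}$. By mixing, each end point is reached in this way with probability at most $1/M$. So each $i$ is such a tie with probability at most $1/20$, for a total of $D/10$.

**STEP 3.** If $\sigma_{2D}\le D$, there are at least $D$ ties. By Markov's inequality this has probability at most $1/5$. By (7), the probability that $\sigma_{2D}>D$ and the output is correct is at most $20/M\le1/5$. ∎

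### 4.2 Splitting the Problem Between Two Nodes

We use the round-preserving randomized lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi [4, Section 5]. We need only the following weaker form, for the inner product over $\mathbb F_2$.

**Theorem 9 (Lifting [4]).** There is an absolute constant $C_0\ge1$ with the following property. Let $F\ge2$ and $b\ge C_0\log_2F$. Consider a two-party protocol on inputs $u,v\in(\mathbb F_2^b)^F$ with at most $D$ messages and at most $B'\le2bF$ bits. Then there is a randomized parallel decision tree with $D$ rounds and at most $C_0(B'+1)$ queries that simulates it. On every $\omega\in\mathbb F_2^F$, the output of the tree is within total variation distance $0.01$ of the transcript on a uniformly random pair $(u,v)$ with $\langle u_i,v_i\rangle=\omega_i$ for all $i$.

Accordingly, we give the first node vectors $u_{s,p}\in\mathbb F_2^b$ and the second node vectors $v_{s,p}\in\mathbb F_2^b$, where $b\ge2$. We set $\omega_s(p)=\langle u_{s,p},v_{s,p}\rangle$ and implement stage $s$ by $2b+1$ steps of a table program.

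In the first $2b$ steps, the tables output $\bar y=y$. The pointer then moves by invertible linear maps. Using only earlier wirings, a table can undo these maps and recover the pointer $p$ from the start of the stage. The steps act on $r$ as follows.

- For $i=1,\dots,b$, step $2i-1$ sets $r_2\leftarrow u_{s,p}[i]$.
- Step $2i$ sets $r_1\leftarrow r_1+r_2\,v_{s,p}[i]$.
- The table of the last step exchanges $r_1$ with $y[1]$.

The stage has the form (6), with $\Phi_s$ determined by its wirings. Each table depends on the input of at most one node.

**Lemma 10 (Mixing).** Let $|Z|\ge18$, and let the wirings be independent and uniform. A segment fails to be mixing with probability at most $M(2/3)^{\Gamma-1}$.

*Proof.* We first find the law of $\Phi_s^{-1}(1,0)$. Undoing the last step of the stage gives $r_1=0$ and the pointer $(0,0,e_1)$, where $e_1$ is the first unit vector of $Y$. Undoing three more steps gives

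$$(0,0,e_1)\mapsto(0,e_1,0)\mapsto(z',0,y')\mapsto(z'',y',y'').$$

Here $(z',y')$ is uniform among nonzero vectors. Given any such pair with $z'\ne0$, so is $(z'',y'')$. The remaining steps are independent bijections. Hence $\Phi_s^{-1}(1,0)=(0,p)$, where $p$ is within distance $3/|Z|$ of uniform.

Number the stages of the segment from $1$, and put $w_s=(\Phi_{s-1}\cdots\Phi_1)^{-1}(1,0)$. The segment is mixing exactly when $w_1,\dots,w_\Gamma$ span $\Omega$.

Fix a nonzero linear functional $\psi$. Condition on the stages before $s$, and suppose that $\psi(w_s)=0$. Then $\psi\circ(\Phi_{s-1}\cdots\Phi_1)^{-1}$ vanishes at $(1,0)$, so it is nonzero on the subspace $\{(0,p)\}$. Therefore $\psi(w_{s+1})=0$ with probability at most $1/2+3/|Z|\le2/3$. A union bound over $\psi$ finishes the proof. ∎

### 4.3 Proof of Theorem 1

Throughout, $C$ is sufficiently large in terms of $C_0$ and $C_1$.

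**STEP 1 (parameters).** Put

$$\Lambda=\lceil\log_2S\rceil,\quad D=2R+1,\quad\Gamma=8\Lambda+1,\quad b=\lceil3C_0\Lambda\rceil .$$

A program with $2D$ segments has length $L=2D\Gamma(2b+1)=\Theta(R\Lambda^2)$.

If $96L\ell>\delta H$, then $R=\Omega(H/(\Lambda^2\ell^3))$, and (2) holds. Otherwise, let $k\ge2$ be the largest power of two with $48Lk\ell\le\delta H$. Let $|Z|$ be the largest power of two for which (4) is at most $S$. Pad the MDP with absorbing states so that it has exactly $S$ states.

Since $Lk\ell\le H$, we have $|Z|\ge\sqrt S$, $M\le S^2$ and $N\le S^2$. The number of hidden bits is $F=D\Gamma M\le S^3$, so $b\ge C_0\log_2F$.

**STEP 2 (reduction).** Draw $\omega$ uniformly, and draw $(u,v)$ uniformly given $\omega$. Draw the wirings independently and make them public. Each row of $P$ can be computed by one of the nodes, and we assign its transitions to that node.

We have $t=O(\ell^3)$, so $L(5k^2L)^{2t}=2^{O(\ell^4)}\le0.01\sqrt S$. By Lemma 5, the program is separated with probability at least $0.99$. By Lemma 10, all segments are mixing except with probability $2DS^2(2/3)^{8\Lambda}\le0.01$.

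If the program is separated and the protocol succeeds, Lemma 7 lets the server read the end of the path from its policy. So with probability at least $0.64$, all segments are mixing and the server knows the end point. Fix the wirings and the coins of the protocol so that this remains true.

**STEP 3 (lifting).** Merge the server with the first node, and let it announce the end point. This gives a two-party protocol with $D$ messages and $B'\le B+2\Lambda$ bits.

If $B'\le2bF$, Theorem 9 gives a parallel decision tree that finds the end point with probability at least $0.63$. Lemma 8 then forces

$$C_0(B+2\Lambda+1)>MD/400 .$$

If $B'>2bF$, the same inequality holds trivially. Since $M\ge\sqrt S$, it follows that $B=\Omega(MD)$.

By the maximality of $|Z|$ and $k$, we have $M=\Omega(Sk/(L\ell^2))$ and $k=\Omega(H/(L\ell^3))$. Hence

$$RB=\Omega\!\left(\frac{SHR^2}{L^2\ell^5}\right)=\Omega\!\left(\frac{SH}{\Lambda^4\ell^5}\right).$$

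As $\ell^5\le\Lambda^2$, this proves (2). ∎

## 5 The Algorithm

The protocol uses exact backups to recenter the problem, and samples to make progress between backups, as in [10, 11, 16]. The reduction to a shorter horizon and the reuse of samples follow [9]. The truncated Bellman operator follows [8]. Sample-optimal solvers with small memory are also studied in [19]; we give a direct proof of the statement we need.

Let $\beta=1-1/h$. For a cost vector $c$, let $J_c$ be the optimal cost-to-go at discount $\beta$. For $J\in\mathbb R^S$, define the *reduced cost*

$$c^J(s,a)=c(s,a)+\beta P_{s,a}J-J(s).$$

Then $J_{c^J}=J_c-J$. In particular, $c^J\ge0$ implies $J\le J_c$. The parameters are

$$q=\log_2(2h),\qquad\eta=\frac1{24q},\qquad K=\Big\lceil\frac Hh\ln\frac{4H^2}\epsilon\Big\rceil,\qquad G=\Big\lceil\frac{2SK}{\zeta}\Big\rceil,$$

$$\xi=\frac{\epsilon}{4H^2G},\qquad I=\Big\lceil\log_2\frac H\xi\Big\rceil,\qquad\iota=\ln\frac{8nhKI}\zeta .$$

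**Algorithm 1 (Sweep).** The inputs are a cost vector $c\ge0$ and a power of two. The call $\mathrm{Sweep}(c,1)$ returns $s\mapsto\min\{1,\min_ac(s,a)\}$. The call $\mathrm{Sweep}(c,2m)$ uses the coordinatewise maps $\phi_\theta(v)=(1-\theta)v+\theta v^2/(2m)$ and works as follows.

1. Compute $J_1=\mathrm{Sweep}(c,m)$.
2. Let $\hat g$ be the empirical estimate of $c^{\phi_\eta(J_1)}$ from the next $\lceil2m\iota/\eta^2\rceil$ samples of each row of $P$.
3. Set $c'=(1-2\eta)\max\{0,\hat g-\eta\}$, and compute $J_2=\mathrm{Sweep}(c',m)$.
4. Return $\phi_{2\eta}(J_1)+J_2$.

One call of $\mathrm{Sweep}(\cdot,2h)$ uses $O(hq\iota/\eta^2)=\tilde O(h)$ samples per row. We call such a collection of samples a *pool*.

**Algorithm 2 (Federated planning).**

1. The server collects $I$ independent pools and sets $U=0$.
2. It repeats the following *epoch* $K$ times.
   - Write $c_U=c+(\gamma-\beta)PU$, and set $J=0$.
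   - For $i=0,\dots,I-1$, put $\Delta=2^{-i}H$. Obtain $\tilde c\approx c_U^J$ from one backup. Using pool $i$, update $J\leftarrow J+\frac\Delta h\,\mathrm{Sweep}\big(\frac h\Delta\tilde c,\,2h\big)$.
   - Draw $o$ uniformly from $\{0,\dots,G-1\}$. Round $J$ down to the grid $(o+G\mathbb Z)\xi$, and let $U$ be the positive part of the result.
3. It returns a greedy policy for $c+\gamma PU$, using one more backup.

**Implementation.** In the first round, each node sends its row counts and $\tilde O(h)$ samples from each of its own empirical rows. For each sample it needs, the server picks a node in proportion to the counts.

For a backup, the server rounds $(\gamma-\beta)U+\beta J$ down to multiples of $\eta\Delta/h$. The nodes multiply this vector by their count matrices, and all integers involved have $\tilde O(1)$ bits. The server takes $\tilde c$ to be the positive part of the resulting estimate of $c_U^J$. Whenever $c_U^J\ge0$, this gives

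$$\max\{0,\ c_U^J-\eta\Delta/h\}\le\tilde c\le c_U^J.\tag{8}$$

The last backup is exact, since the entries of $U$ are multiples of $\xi$. The protocol has $KI+2$ rounds, and the communication is as stated in Theorem 2.

## 6 Complexity Analysis: Upper Bound

Define the truncated operator

$$(\mathcal T_cJ)(s)=\min\Big\{J(s)+1,\ \min_a\big[c(s,a)+\beta P_{s,a}J\big]\Big\}.$$

It is monotone, and $\mathcal T_c(J-x)\ge\mathcal T_cJ-x$ for constants $x\ge0$. Also $\mathcal T_c^m0\le m$. Induction on $m$ gives the following two facts, for $\alpha\in[0,1]$ and $x\ge0$:

$$\mathcal T_{c^J}^m0=\mathcal T_c^mJ-J,\tag{9}$$

$$c'\ge(1-\alpha)c-x\ \Longrightarrow\ \mathcal T_{c'}^m0\ge(1-\alpha)\mathcal T_c^m0-mx\ge\mathcal T_c^m0-(\alpha+x)m.\tag{10}$$

**Lemma 11 (Sweep).** Let $c\ge0$ be independent of the samples, and let $J=\mathrm{Sweep}(c,m)$. Then $0\le J\le m$. With probability at least $1-2n(m-1)e^{-\iota}$,

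$$c^J\ge0\qquad\text{and}\qquad J\ge\mathcal T_c^m0-3\eta m\log_2m .$$

*Proof.* The range of $J$ and the case $m=1$ are immediate. We pass from $m$ to $2m$, assuming that both recursive calls succeed.

Fix $(s,a)$. Put $v=J_1(s)$ and $u=1-v/m\in[0,1]$. Let $X$ equal $J_1(s')$ with $s'\sim P_{s,a}$ with probability $\beta$, and equal $0$ otherwise. Put $\sigma^2=\mathbb E(X-v)^2$ and $g_\theta=c^{\phi_\theta(J_1)}(s,a)$. Expanding the quadratic $\phi_\theta$ around $v$ gives

$$g_\theta=(1-\theta u)g_0+\theta u\,c(s,a)+\frac{\theta\sigma^2}{2m},\qquad g_0\ge0 .$$

Each sampled term $\beta\phi_\eta(J_1(s'))$ lies in $[0,m]$ and has variance at most $\sigma^2$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,

$$|\hat g-g_\eta|\le\frac{\eta\sigma}{\sqrt m}+\frac{\eta^2}3\le\frac{\eta\sigma^2}{2m}+\eta .$$

Combining the last two displays yields

$$(1-\eta)g_0-2\eta\ \le\ \hat g-\eta\ \le\ (1-\eta u)g_0+\eta u\,c(s,a)+\frac{\eta\sigma^2}m .$$

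The right-hand side times $1-2\eta$ is at most $g_{2\eta}$, and $g_{2\eta}\ge0$. After a union bound over the rows, we therefore have

$$(1-3\eta)c^{J_1}-2\eta\ \le\ c'\ \le\ c^{\phi_{2\eta}(J_1)}.\tag{11}$$

The upper bound in (11) gives $c^J\ge(c')^{J_2}\ge0$.

Let $e_m=3\eta m\log_2m$. By (9), (10) and the lower bound in (11),

$$J_2\ge\mathcal T_c^mJ_1-J_1-5\eta m-e_m\ge\mathcal T_c^{2m}0-J_1-5\eta m-2e_m .$$

Finally, $\phi_{2\eta}(J_1)\ge J_1-\eta m$, and $2e_m+6\eta m=e_{2m}$. ∎

### Proof of Theorem 2

**STEP 1 (one epoch).** Suppose that $c\ge0$ and $J_c\le h$. For $0\le x\le h$ we have $(1-\beta)x\le1$, and so $\mathcal T_c(J_c-x)\ge J_c-\beta x$. It follows that $\mathcal T_c^{2h}0\ge J_c-e^{-2}h$.

Now let $\max\{0,c-\eta\}\le\tilde c\le c$. By (10) and Lemma 11, a successful call $J=\mathrm{Sweep}(\tilde c,2h)$ satisfies $c^J\ge0$ and

$$J\ge J_c-(e^{-2}+2\eta+6q\eta)h\ge J_c-h/2 .$$

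Define $\Psi(U)=J_{c_U}$. This map sends $[0,H]^S$ to itself and has fixed point $J^*$. It is a contraction in the maximum norm, with factor $(\gamma-\beta)h=1-h/H$.

Fix $U\in[0,H]^S$ independent of the pools. Apply the previous bound to $\frac h\Delta c_U^J$, using (8). Each inner iteration keeps $c_U^J\ge0$ and halves the bound $\Delta$ on $\Psi(U)-J$. So with probability at least $1-4nhIe^{-\iota}=1-\zeta/(2K)$, the epoch ends with

$$\Psi(U)-\xi\le J\le\Psi(U).\tag{12}$$

**STEP 2 (reusing the pools).** Let $\bar U_0=0$. Let $\bar U_j$ be the rounding of $\Psi(\bar U_{j-1})$ with the shift used in epoch $j$. This sequence is independent of the pools. So (12) holds for all the inputs $\bar U_0,\dots,\bar U_{K-1}$ with probability at least $1-\zeta/2$.

A half-open interval of length $\xi$ meets the shifted grid with probability $1/G$. Hence, except with probability $SK/G\le\zeta/2$, every $J$ that satisfies (12) for one of these inputs has the same rounding as $\Psi(U)$. On the intersection of the two events, the algorithm follows the sequence $\bar U_j$.

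**STEP 3 (accuracy).** Rounding changes each coordinate by at most $G\xi$. Therefore

$$\|\bar U_K-J^*\|_\infty\le(1-h/H)^KH+HG\xi\le\frac{\epsilon}{2H}.$$

A greedy policy for $U$ is $2H\|U-J^*\|_\infty$-optimal [17]. This finishes the proof. ∎

## 7 Conclusion and Future Challenges

With messages the size of a Q-function, solving an MDP from arbitrarily split data takes $\tilde\Theta(\sqrt H)$ rounds. The lower bound is independent of how the nodes compute or encode their messages. Three questions remain open.

1. Our instances need a number of states that is quasi-polynomial in $H$. We do not know the complexity for smaller MDPs.
2. The lower bound uses nodes with disjoint coverage. Identically distributed data may allow fewer rounds.
3. For a learner with $\tilde O(n)$ bits of memory, the number of passes lies between $\tilde\Omega(\sqrt H)$ and $\tilde O(H)$.
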